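\documentclass[11pt,a4paper,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\Et}{\mathfrak{E}_t}
\newcommand{\h}{\mathrm{H}}
\DeclareMathOperator{\agr}{agr}

\title{Multishot Capacity with Node Memory: A $\log\log t$ Law for Non-Binary Family $\Et$ over Polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

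\begin{document}

\maketitle

\begin{abstract}
We study $i$ uses of the networks $\Et=([t,t+1],[1,1])$ against an adversary that corrupts up to $t$ source edges and may choose them anew in every round. Over an alphabet of size $q\le t$, nothing can be transmitted if the nodes treat each round separately. We let the nodes process the $i$ rounds jointly. As $q\to\infty$, the $i$-shot capacity then tends to the cut-set bound $1$ whenever $\log t=q^{o(1)}$ and $i\ge(\log q)(\log t)^2$. If instead $\log t=q^{\sigma+o(1)}$ with $\sigma>0$, and $(\log q)(\log t)^2\le i\le\sqrt t$, it tends to exactly $1/(1+\sigma)$. For fixed $q\ge3$ and $(\log t)^2\le i\le t^{O(1)}$, it equals $(\log\log t)^{-1+o(1)}$. The lower bounds remain valid for all larger $i$, and so do the upper bounds if the source uses a repetition code in each round.
\end{abstract}

\medskip

\section{Introduction}

In network coding, introduced by Ahlswede, Cai, Li and Yeung~\cite{ACLY}, the nodes of a network may compute with the packets that pass through them. Ravagnani and Kschischang~\cite{RK} developed a framework for networks attacked by an omniscient adversary and proved the Singleton Cut-Set Bound. Beemer, K\i l\i\c{c} and Ravagnani~\cite{BKR} showed that this bound need not be attained when the adversary is confined to a subset of the edges, and singled out five families of $2$-level networks as test cases.

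One of these families is $\Et$. The source has $t$ edges to one intermediate node and $t+1$ edges to another, up to $t$ of these edges are corrupted, and each node has one safe edge to the terminal. The cut-set bound is $1$. Hojny, K\i l\i\c{c}, Kurz and Ravagnani~\cite{HKKR} computed the one-shot capacity. Over an alphabet of size $q$ the best code has roughly $2q/t$ words, and the capacity is zero for $t\ge q$.

Cotardo, Matthews, Ravagnani and Shapiro~\cite{CMRS23,CMRS} asked what is gained by using such a network $i$ times. They distinguish an adversary that keeps attacking the same edges (Scenario~A.1) from one that may move between rounds (Scenario~A.2). For $\Et$ they report a gain in the first scenario and none in the second~\cite[Propositions~4.9 and~4.11]{CMRS}. However, the nodes in their schemes for Scenario~A.1 act on entire blocks of $i$ rounds, whereas their analysis of Scenario~A.2 applies a network code to each round separately.

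In this paper we allow block processing in Scenario~A.2 as well, and ask how far the capacity of $\Et$ then improves over alphabets of size $q\ge3$. Spreading the outputs of the one-shot scheme of~\cite{HKKR} over several rounds gives a rate of about $\log q/(\log q+\log t)$. We show that $\log t$ can be replaced by $\log\log t$, and that this is optimal for polynomially many rounds. Write
\[
\Delta=\log q+\log\log t,
\]
with all unmarked logarithms in base $2$, and let $C_i$ be the $i$-shot capacity in this model. For $t\ge2$ we prove
\begin{align}
C_i&\ge\frac{\log q-O(\sqrt{\log q})}{\Delta} &&\text{if } i\ge(\log q)(\log t)^2,\label{eq:introlow}\\
C_i&\le\frac{j\log q+\log\Delta+7}{\Delta} &&\text{if } i\le t^{j/2},\quad j=1,2,\dots\label{eq:introup}
\end{align}
By~\eqref{eq:introlow}, large alphabets approach the cut-set bound for all $t\le 2^{q^{o(1)}}$, far beyond the point $t=q$ at which the one-shot capacity has vanished. When $\log t=q^{\sigma+o(1)}$ with $\sigma>0$ and $(\log q)(\log t)^2\le i\le\sqrt t$, the two bounds meet at $1/(1+\sigma)$. A second scheme achieves rate $\Omega(1/\log\log t)$ for every fixed $q\ge3$ and $i\ge(\log t)^2$. By~\eqref{eq:introup}, this is optimal up to a factor $O(\log\log\log t)$ for $i\le t^{O(1)}$. For unrestricted $i$ we prove~\eqref{eq:introup} only for outer codes that use at most $q^j$ words in each round, such as repetition codes.

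Several ingredients come from earlier work. Reporting a majority symbol together with its multiplicity is the one-shot strategy of~\cite{HKKR}. Decoding to a short list and resolving the list with a few extra bits is a known technique; see~\cite{Gur,Lan}. Here the extra bits must come from two deterministic nodes that hold different lists and cannot communicate, and the difficulty is to make them report on the same round. The upper bound uses a variant of the Sauer-type lemma of Haussler and Long~\cite{HL} and a product form of Plotkin's argument~\cite{Plo}.

Section~\ref{sec:example} explains the idea on an example, and Section~\ref{sec:prelim} fixes the model. The two schemes are in Section~\ref{sec:schemes}. Section~\ref{sec:upper} proves the upper bound and derives the capacity formulas. Section~\ref{sec:conclusion} summarizes the results, and the appendix proves two random coding lemmas.

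\section{Motivating Example}\label{sec:example}

Consider the network in Figure~\ref{fig:E} with $t=100$ and alphabet $\{0,1,2\}$, and let the source repeat one symbol on all $201$ of its edges.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=0pt,minimum size=2em}]
\node[v] (S) at (0,0) {$S$};
\node[v,fill=red!10] (A) at (3.5,1.1) {$V_1$};
\node[v,fill=red!10] (B) at (3.5,-1.1) {$V_2$};
\node[v] (T) at (7,0) {$T$};
\draw[->,dashed,very thick] (S) -- node[sloped,above] {\small $t$ edges} (A);
\draw[->,dashed,very thick] (S) -- node[sloped,below] {\small $t+1$ edges} (B);
\draw[->] (A) -- (T);
\draw[->] (B) -- (T);
\end{tikzpicture}
\caption{The network $\Et$. Up to $t$ dashed edges are corrupted in each round.}
\label{fig:E}
\end{figure}

Each of the following two situations involves exactly $100$ errors. Exponents denote repetitions.
\[
\begin{array}{c|c|c}
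\text{symbol sent} & V_1\text{ receives} & V_2\text{ receives}\\ \hline
0 & 0^{90}\,2^{10} & 1^{90}\,0^{11}\\
1 & 0^{89}\,1^{11} & 1^{90}\,2^{11}
\end{array}
\]
Suppose that each node reports its most frequent symbol and the number of edges that dissent from it. The terminal must then tell $10$ from $11$. Exact counts cost about $\log t$ bits per round. Counts rounded to within a factor $\sqrt2$ cost only about $\log\log t$ bits, but can confuse the two situations.

To make the counts this close, however, the adversary had to leave the true symbol on the dissenting edges of the node it deceived. If it does so in many rounds, the nodes can recognize the true codeword as one of a few suspects. They then send exact counts for just enough rounds to separate the suspects, at negligible cost. If the adversary fills the dissenting edges with random symbols, there are no suspects to recognize. The counts are then far apart, but they still have to be compared on a logarithmic scale. This is the source of our upper bound.

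\section{Network Decoding with Memory}\label{sec:prelim}

Throughout, $\mA$ is an alphabet of size $q\ge3$, not necessarily a prime power, and $t\ge2$. We put $[n]=\{1,\dots,n\}$. For two words of equal length, $d_\h$ denotes their Hamming distance and $\agr$ the number of positions in which they agree.

An input to $i$ uses of $\Et$ is a pair $x=(u,v)$ with $u\in(\mA^t)^i$ and $v\in(\mA^{t+1})^i$. In round $r$ the source sends $u_r$ to $V_1$ and $v_r$ to $V_2$. The two adversarial models of~\cite{CMRS} are as follows.
\begin{enumerate}[label=A.\arabic*]
\item One set of at most $t$ source edges contains all errors of all rounds.
\item Each round has at most $t$ errors, on any source edges.
\end{enumerate}
We work in Scenario~A.2 unless stated otherwise. The pairs that the two nodes can receive form the set
\[
\h(x)=\{(y,z)\,:\,d_\h(y_r,u_r)+d_\h(z_r,v_r)\le t\text{ for all } r\in[i]\}.
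\]

\begin{definition}
A \textbf{block network code} is a pair of functions $\mF_1:(\mA^t)^i\to\mA^i$ and $\mF_2:(\mA^{t+1})^i\to\mA^i$. It is \textbf{memoryless} if the $r$-th output symbol of each function depends only on the input of round $r$. An \textbf{outer code} is a nonempty set $C$ of inputs, and its \textbf{rate} is $\log_q|C|/i$. It is \textbf{unambiguous} if the sets
\[
\{(\mF_1(y),\mF_2(z))\,:\,(y,z)\in\h(x)\},\qquad x\in C,
\]
are pairwise disjoint. The \textbf{$i$-shot capacity} $C_i=C_i(\Et,\mA)$ is the largest rate of an outer code that is unambiguous for some block network code.
\end{definition}

\begin{remark}\label{rem:pad}
To bound $C_i$ from below, it suffices to describe a scheme on $n\le i$ rounds in which each node sends one of at most $q^i$ messages. The source sends a constant in the other rounds, and the nodes ignore their inputs there. If causal operation is required, a node can send the message for one block during the next block. The resulting loss of rate vanishes over many blocks.
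\end{remark}

By~\cite[Theorem~3.8]{HKKR}, the largest unambiguous code for $i=1$ has size
\[
\left\lfloor\frac{q-(t\bmod 2)}{\lfloor t/2\rfloor+1}\right\rfloor
\]
whenever this number is positive. With block network codes, Scenario~A.1 is the one-shot problem over the alphabet $\mA^i$, so its capacity is $1-O((\log_q t)/i)$. We use this only for comparison.

All our upper bounds rest on the following attack, which gives $V_2$ the same input for two different codewords.

\begin{lemma}\label{lem:attack}
Let $C$ be unambiguous for $(\mF_1,\mF_2)$, and let $x=(u,v)$ and $x'=(u',v')$ be distinct codewords. If $y,y'\in(\mA^t)^i$ satisfy
\[
\agr(y'_r,u'_r)>d_\h(y_r,u_r)\quad\text{for all } r\in[i],
\]
then $\mF_1(y)\ne\mF_1(y')$.
\end{lemma}
\begin{proof}
Put $k_r=d_\h(y_r,u_r)+1\le t$. Let $z_r$ copy $v_r$ in the first $k_r$ positions and $v'_r$ in the others. The distance from $(y_r,z_r)$ to $(u_r,v_r)$ is at most $(k_r-1)+(t+1-k_r)=t$. The distance from $(y'_r,z_r)$ to $(u'_r,v'_r)$ is at most $(t-k_r)+k_r=t$. Hence $(y,z)\in\h(x)$ and $(y',z)\in\h(x')$, and the claim follows.
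\end{proof}

\begin{proposition}\label{prop:zero}
We have $C_i\le1$, and $C_i=0$ if $q^i\le t$. If $q\le t$, then memoryless network codes achieve only rate $0$, for every $i$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:attack} with $y=u$ and $y'=u'$ shows that $x\mapsto\mF_1(u)$ is injective on $C$. Thus $C_i\le1$.

Suppose that $x\ne x'$ are codewords. For $0\le a\le t$, let $y^a_r$ copy $u'_r$ in the first $a$ positions and $u_r$ in the others. If $a<b$, then $\agr(y_r^b,u'_r)\ge b>a\ge d_\h(y^a_r,u_r)$. If $q^i\le t$, there are $a<b$ with $\mF_1(y^a)=\mF_1(y^b)$, contradicting Lemma~\ref{lem:attack}. If $\mF_1$ is memoryless and $q\le t$, we choose $a<b$ separately in each round and reach the same contradiction.
\end{proof}

\section{Multishot Schemes for Family \texorpdfstring{$\Et$}{E}}\label{sec:schemes}

In this section we construct a scheme of rate about $\log(q/2)/\log\log t$ for fixed $q$, and one of rate about $(\log q)/\Delta$ for large $q$. Both start from the observation of Section~\ref{sec:example}.

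\subsection{Rounded Counts in a Single Round}

Assign to each symbol of $\mA$ a \textbf{label} in an ordered finite set $\mB$, and fix an integer $m\ge1$. Let $y$ be the word received by a node in one round. Its \textbf{lead} is its most frequent label, with ties broken by the order. A position is \textbf{dissenting} if its label is not the lead. The number $e(y)$ of dissenting positions satisfies $0\le e(y)\le t$. The \textbf{level} of $y$ is $e(y)$ if $e(y)<m$, and $m+\lfloor2\log(e(y)/m)\rfloor$ otherwise.

There are at most $m+1+2\log t$ levels. If $y$ and $y'$ have the same level, then
\begin{equation}\label{eq:level}
e(y)\le\sqrt2\,e(y'),\qquad\text{and}\qquad e(y)=e(y')\ \text{ unless both are at least } m.
\end{equation}
We call a position \textbf{correct} if the symbol received there is the one that was sent.

\begin{lemma}\label{lem:round}
Let $b\ne b'$ be labels. Let all entries of $x\in\mA^{2t+1}$ have label $b$, and all entries of $x'\in\mA^{2t+1}$ label $b'$. Let $(y,z)$ and $(y',z')$ arise from $x$ and $x'$, respectively, by at most $t$ errors. Assume that $y,y'$ have the same lead and level, and that so do $z,z'$. Then the leads of $y$ and $z$ are $b$ and $b'$ in some order, and
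\begin{equation}\label{eq:differ}
(e(y),e(z))\ne(e(y'),e(z')).
\end{equation}
If the lead of $y$ is $b$, then moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item in each of $y$ and $z'$, more than half of the positions are correct;
\item each of $y'$ and $z$ has at least $m$ dissenting positions, and more than half of its dissenting positions are correct.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c_1,c_2,c_1',c_2'$ be the numbers of correct positions of $y,z,y',z'$. Since $c_1+c_2\ge t+1$, the label $b$ has a strict majority in $y$ or in $z$, so it is one of the two leads. The same holds for $b'$. Exchanging primed and unprimed objects if necessary, assume that the lead of $y$ is $b$ and the lead of $z$ is $b'$.

The correct positions of $z$ and of $y'$ carry a label other than the lead. Thus $c_2\le(t+1)/2$ and $c_1'\le t/2$, which gives~(a). We also have $c_1\le t-e(y)$ and $c_2'\le t+1-e(z')$. Therefore
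\begin{equation}\label{eq:chain}
e(y)<c_2\le e(z),\qquad e(z')\le c_1'\le e(y').
\end{equation}
This implies~\eqref{eq:differ}. If $e(y)\ne e(y')$, then both are at least $m$, and so is $e(z)$ by~\eqref{eq:chain}. If $e(z)\ne e(z')$, then both are at least $m$, and so is $e(y')$. Finally, \eqref{eq:level} and~\eqref{eq:chain} give
\begin{align*}
e(z)&\le\sqrt2\,e(z')\le\sqrt2\,e(y')\le2e(y)<2c_2,\\
e(y')&\le\sqrt2\,e(y)<\sqrt2\,e(z)\le2e(z')\le2c_1',
\end{align*}
which completes the proof of~(b).
\end{proof}

By~\eqref{eq:differ}, two codewords are separated as soon as \emph{both} nodes add their exact counts for \emph{one common} round in which the labels of the codewords differ. The two schemes find this round in different ways.

\subsection{Fixed Alphabets}

Here every symbol is its own label and $m=1$. For words $w,w'$ of length $n$, let $D(w,w')=\{r\in[n]:w_r\ne w'_r\}$. The next lemma is proved in Appendix~\ref{sec:app}.

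\begin{lemma}\label{lem:hash}
For every $n\ge1$ there is $X\subseteq\mA^n$ with $|X|\ge(q/2)^n$ and the following property. For every sequence $P=(P_1,\dots,P_n)$ of $2$-element subsets of $\mA$ there is $I(P)\subseteq[n]$ with $|I(P)|\le\sqrt{2n\log q}$ such that
\[
\min D(w,w')\in I(P)
\]
whenever $w,w'\in X$ are distinct and $\{w_r,w'_r\}=P_r$ for all $r\in D(w,w')$.
\end{lemma}

\begin{theorem}\label{thm:fixed}
Fix $q\ge3$. As $t\to\infty$, uniformly for $i\ge(\log t)^2$,
\[
C_i\ge\frac{\log(q/2)-o(1)}{\log\log t}.
\]
This rate is achieved by an outer code that repeats one symbol on all source edges in each round.
\end{theorem}
\begin{proof}
Take $X$ from Lemma~\ref{lem:hash}. To send $w\in X$, the source repeats $w_r$ in round $r$. Define the \emph{runner-up} of a received word as the most frequent symbol other than the lead. Frequency zero is allowed, and ties are broken by the order. Each node sends:
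\begin{enumerate}[label=(\roman*)]
\item the lead, runner-up and level of each of the $n$ rounds;
\item the exact number of dissenting positions in each round of $I(P)$, where $P_r$ consists of its lead and runner-up in round $r$.
\end{enumerate}

Suppose that distinct $w,w'\in X$, received as $(y,z)$ and $(y',z')$, produce the same two messages. Let $r\in D(w,w')$ and apply Lemma~\ref{lem:round}. If the lead of $y_r$ is $w_r$, then by~(b) the runner-up of $y'_r$ is $w'_r$ and the runner-up of $z_r$ is $w_r$. Since the messages agree, $P_r=\{w_r,w'_r\}$ at both nodes and in both situations. The case where the lead of $y_r$ is $w'_r$ is symmetric. Hence both nodes send their exact counts for the round $\min D(w,w')$. This contradicts~\eqref{eq:differ}, so the code is unambiguous.

The logarithm of the number of messages of a node is at most
\[
n\log\bigl(q^2(2+2\log t)\bigr)+\sqrt{2n\log q}\,\log(t+1).
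\]
Fix $\eta\in(0,1)$ and let $n=\lfloor(1-\eta)\,i\log q/\log\log t\rfloor$. The first term is $(1-\eta+o(1))\,i\log q$. The second is $o(i)$, because $n=o(i)$ and $\log t\le\sqrt i$. For large $t$, Remark~\ref{rem:pad} therefore gives $C_i\ge n\log(q/2)/(i\log q)$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\subsection{Large Alphabets}

The previous scheme sends two symbols per round, so its rate is below $1/2$ for every~$q$. To dispense with the runner-up we give up repetition. Every source edge will also carry a four-bit \textbf{tag} that depends on the whole message. A node can recognize a codeword by its tags even if it is deceived in almost all rounds.

Let $q$ be large, and put
\[
\delta=\frac1{\sqrt{\log q}},\qquad m=\left\lceil\frac{8\log q}{\delta}\right\rceil,\qquad |\mB|=\left\lfloor\frac q{16}\right\rfloor.
\]
Suppose that $X\subseteq\mB^n$ and that a word of tags $h_r(w)\in[16]^{2t+1}$ is given for all $w\in X$ and $r\in[n]$. A \textbf{view} consists of a set $J_r\subseteq[2t+1]$ and a word $f_r\in[16]^{J_r}$ for each round~$r$. We say that $w$ is \textbf{$k$-visible} in this view if there are at least $\delta n/2$ rounds $r$ in which $|J_r|\ge k$ and $h_r(w)$ agrees with $f_r$ on more than half of $J_r$. The following list decoding statement is proved in Appendix~\ref{sec:app}.

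\begin{lemma}\label{lem:tags}
Let $X\subseteq\mB^n$ and $t\ge m$. The tags can be chosen so that, in every view, at most $72/\delta$ words are $t$-visible and at most $(72+8\log t)/\delta$ words are $m$-visible.
\end{lemma}

\begin{theorem}\label{thm:large}
There is an absolute constant $c$ such that, for all $q\ge3$, $t\ge2$ and $i\ge(\log q)(\log t)^2$,
\[
C_i\ge\frac{\log q-c\sqrt{\log q}}{\log q+\log\log t}.
\]
\end{theorem}
\begin{proof}
By increasing $c$ we may assume that $q$ exceeds any given constant. All implied constants below are absolute.

\paragraph{The outer code.} Let $n\le i$. A Hamming ball of radius $\delta n$ in $\mB^n$ has at most $2^n|\mB|^{\delta n}$ points. A greedy choice thus gives $X\subseteq\mB^n$ with minimum distance at least $\delta n$ and
\begin{equation}\label{eq:GV}
\log|X|\ge n\bigl((1-\delta)\log|\mB|-1\bigr)=(1-O(\delta))\,n\log q.
\end{equation}
Give each symbol of $\mA$ a label in $\mB$ and a tag in $[16]$ so that every combination occurs. To send $w\in X$, the source puts on its edges in round $r$ symbols with label $w_r$ and with the tags $h_r(w)$ of Lemma~\ref{lem:tags}. If $t<m$, the tags are arbitrary.

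\paragraph{The network code.} Both nodes follow the same rule. For $w\in X$, let $G(w)$ be the set of rounds in which the node's input agrees with the codeword of $w$ on more than half of the node's incoming edges. In these rounds the node's lead is $w_r$. Put
\[
\mG=\{G(w)\,:\,w\in X,\ |G(w)|\ge\delta n/2\}.
\]
Each $w$ that contributes to $\mG$ is $t$-visible in the view formed by all tags that the node received. Hence $|\mG|\le72/\delta$. Next, let $\Lambda$ be the set of words that are $m$-visible in the view formed by the tags received at the dissenting positions. Then $|\Lambda|\le(72+8\log t)/\delta$. The node sends:
\begin{enumerate}[label=(\roman*)]
\item the lead and level of each of the $n$ rounds;
\item the family $\mG$ of subsets of $[n]$;
\item the set of pairs $(r,e_r)$, where $e_r$ is its exact number of dissenting positions in round~$r$, and $r$ runs over the minima of the nonempty sets of the form
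\[
\{r'\in G\,:\,w_{r'}\text{ is not the lead of round }r'\},\qquad G\in\mG,\ w\in\Lambda.
\]
\end{enumerate}
If $t<m$, it sends only~(i).

\paragraph{Unambiguity.} Suppose that distinct $w,w'\in X$, received as $(y,z)$ and $(y',z')$, produce the same two messages. Lemma~\ref{lem:round} applies to every round of $D=D(w,w')$. If $t<m$, the levels are the exact counts, contradicting~\eqref{eq:differ}. So let $t\ge m$. Exchanging primed and unprimed objects if necessary, we may assume that
\[
D_1=\{r\in D\,:\,\text{the lead of }y_r\text{ is }w_r\}=\{r\in D\,:\,\text{the lead of }z_r\text{ is }w'_r\}
\]
has at least $\delta n/2$ elements. We show that both nodes report on $r_0=\min D_1$.

Let $G$ be the set $G(w)$ computed by $V_1$ from $y$. By Lemma~\ref{lem:round}(a), $D_1\subseteq G$. Thus $G$ belongs to the family~(ii) sent on input $y$, which is also the family sent on input $y'$. By Lemma~\ref{lem:round}(b), $w'$ belongs to the list $\Lambda$ computed from $y'$. Since the lead of $V_1$ is $w_r$ for every $r\in G$,
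\[
\{r\in G\,:\,w'_r\text{ is not the lead of }y'_r\}=G\cap D=D_1.
\]
So the message for $y'$ contains the pair $(r_0,e(y'_{r_0}))$. The message for $y$ is the same, and therefore $e(y_{r_0})=e(y'_{r_0})$.

Similarly, let $G'$ be the set $G(w')$ computed by $V_2$ from $z'$. It contains $D_1$ by~(a), so it belongs to the family sent on inputs $z'$ and $z$. By~(b), $w$ belongs to the list computed from $z$. The rounds $r\in G'$ in which $w_r$ is not the lead of $z_r$ form the set $G'\cap D=D_1$. Hence $e(z_{r_0})=e(z'_{r_0})$, and we have contradicted~\eqref{eq:differ}.

\paragraph{The rate.} The logarithm of the number of possibilities for~(i) and~(ii) is at most
\[
n\bigl(\log q+\log(m+1+2\log t)+72/\delta\bigr)\le(1+O(\delta))\,n\Delta.
\]
Part~(iii) has $O(\delta^{-2}\log t)$ pairs and so takes $O(\log q\cdot\log t\cdot\log(it))$ bits. The assumption on $i$ says that $\log t\le\delta\sqrt i$, so this is $O(\delta\,i\log q)$. Consequently, for a suitable constant $c'$ and
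\[
n=\left\lfloor(1-c'\delta)\,\frac{i\log q}{\Delta}\right\rfloor\le i,
\]
each node has at most $q^i$ messages. Since $i\ge\Delta$, the rounding changes $n$ by a factor $1-O(1/\log q)$. Remark~\ref{rem:pad} and~\eqref{eq:GV} now give $C_i\ge(1-O(\delta))(\log q)/\Delta$.
\end{proof}

\section{A Multishot Upper Bound}\label{sec:upper}

In this section we show that the term $\log\log t$ cannot be avoided over polynomially many rounds, whatever outer code and block network code are used.

\begin{theorem}\label{thm:upper}
Let $j\ge1$ be an integer, and let $C$ be an outer code for $i$ rounds that is unambiguous for some block network code. Assume at least one of the following:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $i\le t^{j/2}$;
\item in each round, the codewords of $C$ take at most $q^j$ different values in $\mA^{2t+1}$.
\end{enumerate}
Then, with $\Delta=\log q+\log\log t$,
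\[
\frac{\log_q|C|}{i}\le\frac{j\log q+\log\Delta+7}{\Delta}.
\]
\end{theorem}

The adversary will overwrite a codeword with random symbols, on a number of edges chosen from a geometric progression. We show that $V_1$ can keep track of these numbers only in a small set of rounds. Those rounds alone must then separate the codeword from all others, which limits the size of the code.

\subsection{Two Counting Lemmas}

Let $a_\ell=(2q)^\ell$, and let $L\ge2$ satisfy $a_L\le t$. Put $Y=[L]\times\mA^t$, and let $\mu$ denote the uniform probability measure on $Y$ and on its powers. We think of $(\ell,g)\in Y$ as the instruction to overwrite the first $a_\ell$ edges into $V_1$ by the corresponding entries of~$g$. For $\theta\in[L-1]$, the \textbf{tests at $\theta$} are the following subsets of $Y$:
\begin{align*}
\mathrm{Low}_\theta&=\{(\ell,g)\,:\,\ell\le\theta\},\\
\mathrm{High}_\theta(f)&=\{(\theta+1,g)\,:\,g,f\text{ agree in more than }a_\theta\text{ of the first }a_{\theta+1}\text{ positions}\},
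\end{align*}
where $f$ ranges over $\mA^t$. The only test at the extra symbol $\star$ is $Y$ itself.

A \textbf{pattern} is an element $\theta=(\theta_1,\dots,\theta_i)$ of $([L-1]\cup\{\star\})^i$, and $\|\theta\|$ is its number of stars. A set $W\subseteq Y^i$ \textbf{splits} $\theta$ if it meets every product $T_1\times\dots\times T_i$ in which $T_r$ is a test at $\theta_r$ for all $r$.

The next lemma is modeled on the bound for pseudo-dimension in~\cite{HL}. We need a variant in which one pattern works for all targets $f$ at once.

\begin{lemma}\label{lem:sauer}
Let $2/L\le\rho\le1$. Every $W\subseteq Y^i$ with $\mu(W)>(2\mathrm e/(\rho L))^{\rho i}$ splits a pattern with at most $\rho i$ stars.
\end{lemma}
\begin{proof}
We first prove by induction on $i$ that every $W\subseteq Y^i$ satisfies
\begin{equation}\label{eq:sauer}
\mu(W)\le L^{-i}\sum_{\theta\text{ split by }W}2^{\|\theta\|}.
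\end{equation}

Let $i=1$ and $W\ne\emptyset$, so that $W$ splits $\star$. Let $\ell_0$ be the least first coordinate occurring in $W$. The elements with first coordinate $\ell_0$ contribute at most $1/L$ to $\mu(W)$. For $\ell>\ell_0$, the set $W$ meets $\mathrm{Low}_{\ell-1}$. If $W$ splits $\ell-1$, we bound the contribution of $\ell$ by $1/L$. Otherwise $W$ misses some $\mathrm{High}_{\ell-1}(f)$. The number of agreements of a random $g$ with $f$ in the first $a_\ell$ positions has mean $2a_{\ell-1}$ and variance at most $2a_{\ell-1}$. By Chebyshev's inequality, the contribution of $\ell$ is then at most $2/(a_{\ell-1}L)$. Since $\sum_{\ell\ge2}2/a_{\ell-1}\le1$, this proves~\eqref{eq:sauer} for $i=1$.

Let $i>1$. For $\omega\in Y$, let $W_\omega\subseteq Y^{i-1}$ be the section of $W$ with last coordinate $\omega$. For a pattern $\theta'$ of length $i-1$, put $B_{\theta'}=\{\omega:W_\omega\text{ splits }\theta'\}$. Averaging the induction hypothesis over $\omega$ gives
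\[
\mu(W)\le L^{-(i-1)}\sum_{\theta'}2^{\|\theta'\|}\mu(B_{\theta'}).
\]
If $B_{\theta'}$ splits $\theta_i$, then $W$ splits $(\theta',\theta_i)$. Applying the case $i=1$ to each $B_{\theta'}$ yields~\eqref{eq:sauer}.

Now suppose that every pattern split by $W$ has more than $\rho i$ stars, and let $\lambda=\rho L/2\ge1$. Then~\eqref{eq:sauer} gives
\[
\mu(W)\le\lambda^{-\rho i}L^{-i}\sum_{\text{all }\theta}(2\lambda)^{\|\theta\|}
=\lambda^{-\rho i}\Bigl(\frac{L-1+2\lambda}{L}\Bigr)^i
\le\lambda^{-\rho i}(1+\rho)^i\le\Bigl(\frac{2\mathrm e}{\rho L}\Bigr)^{\rho i},
\]
a contradiction.
\end{proof}

The second lemma is a Plotkin bound~\cite{Plo} for several rounds. A positivity argument in the same spirit, also involving several inner products at once, appears in~\cite{Bal}.

\begin{lemma}\label{lem:plotkin}
Let $R\subseteq[i]$, and let $C'$ be a set of inputs such that any two distinct $(u,v),(u',v')\in C'$ satisfy $\agr(u_r,u'_r)\le s$ for some $r\in R$. If $j\ge1$ is an integer and $|R|\,(qs/t)^j\le1/2$, then $|C'|\le2q^{j|R|}$.
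\end{lemma}
\begin{proof}
For $R'\subseteq R$, put
\[
Z(R')=\sum_{(u,v),(u',v')\in C'}\ \prod_{r\in R'}\Bigl(\frac{\agr(u_r,u'_r)}{t}\Bigr)^j.
\]
In each round of $R'$, sample $j$ of the $t$ edges into $V_1$ uniformly and independently, and partition $C'$ according to the sampled symbols. Then $Z(R')$ is the expected sum of the squares of the class sizes. One more round divides each class into at most $q^j$ parts. By the Cauchy--Schwarz inequality,
\[
Z(R\setminus\{r\})\le q^jZ(R)\qquad\text{and}\qquad |C'|^2\le q^{j|R|}Z(R).
\]
Every term of $Z(R)$ that comes from two distinct inputs has a factor at most $(s/t)^j$. Hence
\[
Z(R)\le|C'|+(s/t)^j\sum_{r\in R}Z(R\setminus\{r\})\le|C'|+Z(R)/2.
\]
Thus $Z(R)\le2|C'|$, and the claim follows.
\end{proof}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\log t\le128\Delta$, the claimed bound is at least $1$. By Proposition~\ref{prop:zero} we may therefore assume that
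\begin{equation}\label{eq:range}
i\log q>\log t>128\Delta.
\end{equation}
Put
\[
L=\left\lfloor\frac{\log t}{4\log(2q)}\right\rfloor,\qquad s=2a_L,\qquad\rho=\frac{\log q}{\Delta}\le1.
\]
Since $\log(2q)\le2\log q$, we have $L\ge16$ and $L\ge\log t/(16\log q)$. In particular,
\begin{equation}\label{eq:rhoL}
\rho L\ge\frac{\log t}{16\Delta}>2.
\end{equation}
Moreover $4q\le a_L\le t^{1/4}$, so $s<t$ and $qs/t\le t^{-1/2}/2$.

For $x=(u,v)\in C$ and $\omega\in Y^i$, let $u^\omega$ be obtained by applying the instruction $\omega_r$ to $u_r$ in each round. Let $N(x)=\{\mF_1(u^\omega):\omega\in Y^i\}$. An instruction changes at most $a_L<t/2$ positions, so the sets $N(x)$ are pairwise disjoint by Lemma~\ref{lem:attack}. Hence the set $C^*$ of codewords with $|N(x)|\le2q^i/|C|$ has at least $|C|/2$ elements. For each $x\in C^*$, the map $\omega\mapsto\mF_1(u^\omega)$ is constant on a set $W(x)$ with $\mu(W(x))\ge|C|/(2q^i)$.

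\medskip
\noindent\textbf{Case 1:} $|C|/(2q^i)\le(2\mathrm e/(\rho L))^{\rho i}$. The definition of $\rho$ says that $q=(q\log t)^\rho$. Together with~\eqref{eq:rhoL}, this gives
\[
|C|\le2\,(q\log t)^{\rho i}\Bigl(\frac{32\mathrm e\Delta}{\log t}\Bigr)^{\rho i}=2\,(32\mathrm e\,q\Delta)^{\rho i}.
\]

\medskip
\noindent\textbf{Case 2:} $|C|/(2q^i)>(2\mathrm e/(\rho L))^{\rho i}$. Let $x=(u,v)\in C^*$. By Lemma~\ref{lem:sauer}, $W(x)$ splits a pattern $\theta$ whose set $R(x)$ of starred rounds has size at most $\rho i$. We claim that every other codeword $(u',v')$ satisfies
\begin{equation}\label{eq:witness}
\agr(u_r,u'_r)\le s\quad\text{for some } r\in R(x).
\end{equation}
Suppose not. Choose $\omega,\omega'\in W(x)$ with $\omega_r\in\mathrm{Low}_{\theta_r}$ and $\omega'_r\in\mathrm{High}_{\theta_r}(u'_r)$ for all $r\notin R(x)$. Put $y=u^\omega$ and $y'=u^{\omega'}$. Then $\mF_1(y)=\mF_1(y')$, while
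\begin{align*}
\agr(y'_r,u'_r)&>a_{\theta_r}\ge d_\h(y_r,u_r)&&\text{for } r\notin R(x),\\
\agr(y'_r,u'_r)&\ge\agr(u_r,u'_r)-a_L>a_L\ge d_\h(y_r,u_r)&&\text{for } r\in R(x).
\end{align*}
This contradicts Lemma~\ref{lem:attack} and proves~\eqref{eq:witness}.

Partition $C^*$ according to $R(x)$. The number of subsets of $[i]$ of size at most $\rho i$ is at most $\rho^{-\rho i}(1+\rho)^i\le(\mathrm e/\rho)^{\rho i}$. Consider the class belonging to a set $R$. Under assumption~(1), we have $|R|\,(qs/t)^j\le2^{-j}$, so the class has at most $2q^{j|R|}$ elements by~\eqref{eq:witness} and Lemma~\ref{lem:plotkin}. Under assumption~(2), the same bound holds because~\eqref{eq:witness} and $s<t$ show that its elements have distinct restrictions to the rounds in $R$. As $1/\rho\le\Delta$, we obtain
\[
|C|\le2|C^*|\le4\,(\mathrm e\,q^j\Delta)^{\rho i}.
\]

\medskip
In both cases $|C|\le4\,(32\mathrm e\,q^j\Delta)^{\rho i}$, that is,
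\[
\frac{\log_q|C|}{i}\le\frac{j\log q+\log\Delta+\log(32\mathrm e)}{\Delta}+\frac{2}{i\log q}.
\]
We have $\log(32\mathrm e)<6.5$, and the last term is less than $1/(64\Delta)$ by~\eqref{eq:range}.
\end{proof}

\subsection{Multishot Capacity of Family \texorpdfstring{$\Et$}{E}}

We now compare the upper bound with the two schemes. Over large alphabets they agree to first order.

\begin{corollary}\label{cor:large}
Fix $\sigma\ge0$. Let $q\to\infty$, with $\log t=q^{\sigma+o(1)}$ and $i\ge(\log q)(\log t)^2$. If $\sigma>0$, assume in addition that $i\le\sqrt t$. Then
\[
C_i\longrightarrow\frac1{1+\sigma}.
\]
\end{corollary}
\begin{proof}
Here $\Delta=(1+\sigma+o(1))\log q$ and $\log\Delta=o(\log q)$. The lower bound is Theorem~\ref{thm:large}. The upper bound is Proposition~\ref{prop:zero} if $\sigma=0$, and Theorem~\ref{thm:upper} with $j=1$ otherwise.
\end{proof}

\begin{corollary}\label{cor:fixed}
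Fix $q\ge3$ and $K>0$. As $t\to\infty$, uniformly for $(\log t)^2\le i\le t^K$,
\[
\frac{\log(q/2)-o(1)}{\log\log t}\le C_i\le(1+o(1))\,\frac{\log\log\log t}{\log\log t}.
\]
The best rate of outer codes that repeat one symbol in each round satisfies the same bounds for all $i\ge(\log t)^2$.
\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{thm:fixed}. For the upper bounds, use Theorem~\ref{thm:upper} under assumption~(1) with $j=\lceil2K\rceil$, and under assumption~(2) with $j=1$, respectively.
\end{proof}

For fixed $q$, Theorem~\ref{thm:upper} also shows that any fixed positive rate requires $t^{\Omega(\log\log t)}$ rounds in Scenario~A.2, if it can be achieved at all. In Scenario~A.1, $O(\log t)$ rounds suffice for any fixed rate below $1$.

\begin{remark}\label{rem:open}
The bound on $i$ enters only through Lemma~\ref{lem:plotkin}. To remove it by this method, one would need a good bound on the Shannon capacity of the graph on $\mA^t$ in which two words are confusable when they agree in more than $s$ positions. We do not have such a bound. In particular, we do not prove that $\sup_iC_i\to0$ as $t\to\infty$ for fixed $q\ge3$.
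\end{remark}

\section{Conclusion}\label{sec:conclusion}

We studied Family $\Et$ against an adversary that changes edges, giving the nodes the same block processing that is used against an adversary that does not. The absence of a multishot gain reported in~\cite{CMRS} does not extend to this model. Memoryless nodes transmit nothing once $t\ge q$, while nodes with memory approach the cut-set bound over large alphabets up to $t=2^{q^{o(1)}}$. Beyond that point, and over the ranges of $i$ covered by our upper bound, the two scenarios do separate. Table~\ref{tab:summary} collects the results.

\begin{table}[h!]
\renewcommand{\arraystretch}{1.6}
\centering\resizebox{\columnwidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
Parameters & Rounds & $C_i$ in A.1 & $C_i$ in A.2 & Result for A.2\\
\hline
$q\to\infty$, $\log t=q^{o(1)}$ & $i\ge(\log q)(\log t)^2$ & $1-o(1)$ & $1-o(1)$ & Corollary~\ref{cor:large}\\
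\hline
$q\to\infty$, $\log t=q^{\sigma+o(1)}$, $\sigma>0$ & $(\log q)(\log t)^2\le i\le\sqrt t$ & $1-o(1)$ & $\frac1{1+\sigma}+o(1)$ & Corollary~\ref{cor:large}\\
\hline
$q\ge3$ fixed, $t\to\infty$ & $(\log t)^2\le i\le t^{O(1)}$ & $1-o(1)$ & $(\log\log t)^{-1+o(1)}$ & Corollary~\ref{cor:fixed}\\
\hline
\end{tabular}}
\caption{The $i$-shot capacity of $\Et$ with block network codes. The column for Scenario~A.1 follows from~\cite{HKKR}.}
\label{tab:summary}
\end{table}

We leave three questions open. Does Theorem~\ref{thm:upper} hold with a bounded $j$ for all outer codes and all $i$ (see Remark~\ref{rem:open})? Can the factor $\log\log\log t$ in Corollary~\ref{cor:fixed} be removed? Is a rate of order $1/\log\log t$ still achievable when the $2t+1$ source edges are divided among three or more intermediate nodes?

\appendix

\section{Proofs of the Random Coding Lemmas}\label{sec:app}

The first construction takes a fibre of a tabulation hash function, a standard device in universal hashing~\cite{CW}.

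\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Choose vectors $h_r(a)\in\F_2^n$, for $r\in[n]$ and $a\in\mA$, uniformly and independently. For a sequence $P$, the vectors $c_r=\sum_{a\in P_r}h_r(a)$ are uniform and independent. Identify subsets of $[n]$ with vectors of $\F_2^n$, and consider the subspace
\[
K_P=\Bigl\{D\subseteq[n]\,:\,\sum_{r\in D}c_r=0\Bigr\}.
\]
Let $d=\lceil\sqrt{2n\log q}\,\rceil$. If $\dim K_P\ge d$, then some $d$ of the vectors $c_r$ lie in the span of the other $n-d$. This has probability at most $\binom nd2^{-d^2}\le2^nq^{-2n}$. There are fewer than $(q^2/2)^n$ sequences $P$, so we can fix the vectors $h_r(a)$ such that $\dim K_P<d$ for all $P$.

Let $I(P)=\{\min D:\emptyset\ne D\in K_P\}$. Sets with distinct minima are linearly independent, so $|I(P)|\le d-1\le\sqrt{2n\log q}$. Let $X$ be a largest fibre of the map $w\mapsto\sum_rh_r(w_r)$. Then $|X|\ge q^n/2^n$. If $w,w'\in X$ are as in the statement, then
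\[
\sum_{r\in D(w,w')}c_r=\sum_{r\in[n]}\bigl(h_r(w_r)+h_r(w'_r)\bigr)=0.
\]
Hence $D(w,w')\in K_P$, and its minimum lies in $I(P)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tags}]
Choose all tags uniformly and independently. Fix $k\in\{m,t\}$, and put
\[
\gamma=18+2\log(t/k),\qquad K=\lceil4\gamma/\delta\rceil.
\]
We show that, with probability at least $7/8$, no view has $K$ words that are $k$-visible. This suffices, because $K-1<4\gamma/\delta=(72+8\log(t/k))/\delta$.

Call $U\subseteq X$ \emph{correlated in round $r$} if there are $J\subseteq[2t+1]$ with $|J|\ge k$ and $f\in[16]^J$ such that $h_r(w)$ agrees with $f$ on more than half of $J$ for every $w\in U$. For fixed $(J,f)$ with $|J|=\ell$, a given $w$ has this property with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. For $\ell\ge k$, the number of such pairs $(J,f)$ is
\[
\binom{2t+1}{\ell}16^\ell\le\Bigl(\frac{48\mathrm e\,t}{k}\Bigr)^\ell\le2^{(\gamma/2-1)\ell}.
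\]
A fixed set $U$ with $|U|\ge\gamma$ is therefore correlated in round $r$ with probability at most
\begin{equation}\label{eq:corr}
\sum_{\ell\ge k}2^{(\gamma/2-1)\ell}\,2^{-\ell|U|}\le2^{-k|U|/2}.
\end{equation}

Suppose that $K$ distinct words are $k$-visible in some view. Let $U_r$ consist of those among them for which round $r$ counts towards visibility. Then $\sum_r|U_r|\ge K\delta n/2$, and every nonempty $U_r$ is correlated in round $r$. Replace each $U_r$ of size less than $\gamma$ by the empty set. This lowers the sum by at most $\gamma n\le K\delta n/4$, so it remains at least $K\delta n/4$.

There are at most $|\mB|^{Kn}$ choices for the words and at most $2^{Kn}$ choices for the sets $U_r$. The rounds are independent. By~\eqref{eq:corr}, the probability that such a configuration exists is at most
\[
\bigl(2|\mB|\cdot2^{-k\delta/8}\bigr)^{Kn}\le8^{-Kn}\le\frac18,
\]
where we used $2|\mB|\le q/8$ and $k\delta\ge8\log q$.
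\end{proof}

\end{document}
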